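# The Complexity of Sampling Accurate Rules from Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-set learners choose from a pool of candidates, and a uniform sample of the accurate rules would be a natural pool. Zhang and Gionis proved that such sampling is hard for arbitrary transactions. Their reduction uses a record that contains every item, which cannot occur in a one-hot encoded table. We ask how hard the problem is for a table with $n$ distinct rows.

Suppose that the positive rows form a constant fraction of the table, smaller than the required accuracy. We show that rejection sampling is exact and takes time $\exp\big(2^{(1+o(1))\sqrt{\log_2 n}}\big)$, up to a factor linear in the number of attributes. Under the Exponential Time Hypothesis this is optimal, including the leading constant in the upper exponent. The problem is then neither solvable in quasi-polynomial time nor NP-hard. It becomes polynomial when the fraction of positives is within $n^{-\varepsilon}$ of the required accuracy, and NP-hard when that fraction is $n^{-\varepsilon}$.

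These results rest on a combinatorial theorem. Among any $n$ distinct strings, 99% are identified by a random set of coordinates with probability at least $\exp(-O(2^{\sqrt{\log_2 n}}\log n))$. The exponent is tight up to polylogarithmic factors.

## 1 Introduction

An associative classifier can only be as good as the candidate rules from which it is assembled. Since there are exponentially many rules, candidates are often sampled. In their work on diverse rule sets, Zhang and Gionis [19] consider a uniform sample of all rules of accuracy at least $\alpha$. They show that no efficient almost-uniform sampler exists unless $\mathrm{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{n^\epsilon})$, and they turn to a surrogate distribution.

Their reduction lets $\alpha$ depend on the input, and it adds a negative record containing all items. They note elsewhere that such a record does not arise from binarizing features, which is how their own datasets are prepared. This leaves open whether accurate rules are hard to sample from an ordinary table, with distinct rows and classes of comparable size.

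Two examples show what is at stake. First, let the all-zero row be positive and the $n-1$ unit vectors be negative. Only one of the $2^{n-1}$ attribute sets gives a rule of accuracy one. Here nearly the whole table is spent on hiding a single positive row. Second, label the full binary cube by parity. Half of the rows are now positive, but a random attribute set isolates each of them with probability $1/n$. One might guess that no balanced table hides its positives much better than this, so that sampling takes polynomial time. The guess is false, and we determine by how much.

Our contributions are the following.

- For every fixed $\alpha$, we determine the complexity of sampling $\alpha$-accurate rules in the three regimes of Table 1. The same results hold for approximate counting.
- We show that one simple exact sampler attains both upper bounds, for any alphabet. The lower bounds hold for binary attributes and for samplers with constant error.
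- For every $p$, we bound the $p$-th smallest probability that a row is identified by a random attribute set. The bound is tight up to polylogarithmic factors in the exponent whenever $p\le(1-\Omega(1))n$.

**Table 1.** Complexity for $n$ distinct rows, omitting polynomial factors in the number of attributes. Logarithms are base 2 throughout.

| Fraction of positive rows | Complexity | Assumption for the lower bound |
|---|---|---|
| at least $\alpha-n^{-\varepsilon}$ | $n^{2^{\Theta(1/\varepsilon)}}$ | Gap-ETH |
| a constant below $\alpha$ | $\exp\big(2^{\sqrt{\log n}\pm O(\log\log n)}\big)$ | ETH |
| $n^{-\varepsilon}$ | NP-hard | $\mathrm{NP}\ne\mathrm{RP}$ |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 concludes.

## 2 Related work

**Hardness of pattern sampling.** Boley and Grosskreutz [3] show that frequent itemsets are hard to count approximately. Zhang and Gionis [19] transfer this to accurate rules, and theirs is the closest result to ours. We obtain hardness for every fixed $\alpha$, on tables, assuming only $\mathrm{NP}\ne\mathrm{RP}$. Our reduction uses the standard blow-up method of Jerrum, Valiant and Vazirani [11]. The new difficulty is to add many distinct positive rows without creating many accurate rules.

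**Pattern samplers.** Boley et al. [2] sample a pattern in proportion to its frequency by drawing a record and then a subset of it. Dzyuba et al. [9] handle general constraints using hashing and a constraint solver. Our sampler combines the proposal of [2] with the rejection step of Karp, Luby and Madras [12]. What is new is its analysis and its optimality.

**Witness sets.** A witness set for a string is a set of coordinates that distinguishes it from the rest of a family. Kushilevitz et al. [13] prove that in a family of $n$ binary strings the smallest witness sets have average size $O(\sqrt n)$, and that this is tight. It follows that a random set identifies a typical string with probability $\exp(-O(\sqrt n))$. This is the best earlier bound we know, and we replace $\sqrt n$ by $2^{(1+o(1))\sqrt{\log n}}$. Their extremal example hides small sets beneath larger ones, and so does ours. Cohen et al. [5] study how *large* the mean number of witness sets of a given size can be.

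Shrinking a family by following rare values is a familiar idea. It appears in the partial identifiers of Wigderson and Yehudayoff [18] and in prefix filtering [4]. Lemma 4 develops a randomized form of it. Observing a random subset of a string's coordinates is also the model of lossy population recovery [8].

**Intermediate complexity.** Natural problems of intermediate complexity, such as computing the VC dimension [17], are typically quasi-polynomial. Larger running times can be arranged by writing a bound such as $2^{\sqrt{\log n}}$ into the problem statement [14]. Our problem contains no such bound.

## 3 Problem formulation

A *table* $D$ is a set of $n\ge2$ distinct rows in $\Sigma^d$, for a finite alphabet $\Sigma$. Of these, $p\ge1$ are labeled positive and the others negative.

**Rules.** A *rule* $r$ consists of an attribute set $S\subseteq[d]$ and a value for each attribute of $S$. It predicts the positive class. Its *cover* $D(r)$ is the set of rows having those values. We write $x|_S$ for the rule that copies row $x$ on $S$, and call its cover the *cell* of $x$ under $S$. The rules with nonempty cover are exactly the itemsets that occur in the one-hot encoding of $D$.

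**Accuracy.** Fix a rational $\alpha\in(0,1]$. A rule is *accurate* if its cover is nonempty and at least an $\alpha$ fraction of it is positive. Let $U_\alpha$ be the set of accurate rules. We say that $S$ *identifies* $x$ if the cell of $x$ is $\{x\}$. Let $w(x)$ be the fraction of sets $S\subseteq[d]$ that identify $x$. Every positive row $x$ satisfies
$$|U_\alpha|\ge 2^d\,w(x).\tag{1}$$

**Problem 1 (Accurate rule sampling).** *Given a table, output a random rule whose distribution is within total variation distance $1/3$ of the uniform distribution on $U_\alpha$.*

**The governing parameter.** Put $\ell=\log(n/p)$, and let $\lambda=\lambda(n,p)$ be the larger root of
$$\lambda(\lambda-\ell)=\log p.\tag{2}$$
Evaluating this quadratic at the four endpoints below gives
$$\max\{\ell,\sqrt{\log n}\}\le\lambda\le\min\{\log n,\ \ell+\sqrt{\log n}\}.\tag{3}$$
In particular, $\lambda=\sqrt{\log n}+O(1)$ when $p=\Omega(n)$. We will see that $2^\lambda$ is, up to factors polynomial in $\lambda$, the logarithm of the complexity of Problem 1 when $p/n$ is bounded away from $\alpha$ from below.

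**Discussion.** Running times are expected, and all hypotheses concern randomized algorithms. The Exponential Time Hypothesis (ETH) rules out time $2^{o(s)}$ for 3-SAT with $s$ clauses [10]. Gap-ETH [7, 15] says that time $2^{\Omega(s)}$ is needed even to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. Hidden constants may depend on $\alpha$ and on other quantities declared fixed. We ignore the rounding of real parameters to finite precision, which affects only constants.

## 4 Hardness

We encode a hard graph in a few rows. We then add many rows that bring the fraction of positives to the desired value while contributing almost no accurate rules.

Fix constants $\eta\in(0,1)$ and $\Delta$. A *gap instance* is a pair $(G,m)$, where the graph $G$ has at most $\Delta m$ vertices and at most $\Delta m$ edges. In a *yes-instance*, $G$ has an independent set of size $m$. In a *no-instance*, every independent set has size at most $(1-\eta)m$. We use the following consequence of quasi-linear PCPs [1, 6] and the linear-size reductions of [16].

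**Proposition 1 ([1, 6, 16]).** *For suitable constants $\eta,\Delta,c$, 3-SAT with $s$ clauses reduces in polynomial time to gap instances with $s\le m=O(s\log^c s)$. Under Gap-ETH, for suitable $\eta,\Delta$, deciding gap instances requires time $2^{\Omega(m)}$.*

A *block* is a labeled set of distinct rows in $\{0,1\}^v$. For $L\le v$, a list of blocks is *$L$-silent* if at most a $2^{-L}$ fraction of the sets $S\subseteq[v]$ carry an accurate rule in some block. A list remains $L$-silent if we relabel positives as negatives, or add blocks consisting of one negative row.

To *join* a list with $n$ rows in total, give each block its own index of $\lceil\log n\rceil$ bits. Append this index to every row of the block, with each bit repeated $v$ times. The result is a binary table with $d=v(1+\lceil\log n\rceil)$ attributes.

**Lemma 1.** *There is a constant $\kappa$ with the following property. Let $(G,m)$ be a gap instance with $m\ge2/(\alpha\eta)$. Consider an $L$-silent list with $n'$ rows, where*
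$$L\ge\kappa m+2\log(n'+\kappa m)+7.\tag{4}$$
*One can add a block with at most $\kappa m$ rows, exactly one of them positive, so that one solution to Problem 1 on the join decides $(G,m)$ with probability at least $0.6$ and no false positives. An estimate of $|U_\alpha|$ within a factor of two also decides it.*

*Proof.* Choose a constant integer $g$ with $2^\Delta(2^g-1)^{-\eta/2}\le1/100$, and put $\kappa=g^2\Delta+1$. Form $G'$ by replacing each vertex of $G$ with $g$ copies and each edge with a complete bipartite graph. Identify its vertex set with $[h]$, where $h\le\kappa m\le v$. The new block contains the zero row, which is positive, and the indicator vectors of the edges of $G'$, which are negative.

For $S\subseteq[d]$ let $R=[h]\setminus S$. Call $R$ *sparse* if it spans at most $1/\alpha-1$ edges of $G'$. Call it *large* if it contains copies of more than $(1-\eta/2)m$ vertices of $G$. Our test accepts a rule if its set $R$ is sparse and large. Put $Y=(2^g-1)^m2^{d-h}$. We record three facts.

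1. The number of $S$ for which $R$ is not large is at most $2^{\Delta m}(2^g-1)^{(1-\eta/2)m}2^{d-h}\le Y/100$.
2. In a yes-instance, at least $Y$ sets $S$ have $R$ sparse and large. To see this, fix an independent set of size $m$ and choose a nonempty set of copies of each of its vertices.
3. In a no-instance, no $R$ is sparse and large. Otherwise, project $R$ to $G$ and delete one endpoint of each edge it spans. This leaves an independent set of size greater than $(1-\eta/2)m-1/\alpha\ge(1-\eta)m$.

Call $S$ *regular* if it contains a copy of every index bit and $S\cap[v]$ carries no accurate rule in the silent list. If the join has $n$ rows, the fraction of irregular sets is at most $\lceil\log n\rceil2^{-v}+2^{-L}\le n2^{-L}$. Each set carries at most $n$ accurate rules. By (4), both the number of irregular sets and the number of accurate rules on them are at most $n^22^{d-L}\le Y/100$.

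For regular $S$, every cell lies within one block. The only cell that can be accurate is that of the new positive row, and its negative rows are the edges spanned by $R$. Thus $S$ carries one accurate rule if $R$ is sparse, and none otherwise.

In either case, then, the test rejects at most $0.02Y$ accurate rules. In a yes-instance it accepts at least $0.99Y$ of them, so it accepts a sample with probability at least $0.98-1/3>0.6$. In a no-instance it accepts nothing, and $|U_\alpha|\le0.02Y$. ∎

If rows could repeat, we could use many copies of one row, with less than an $\alpha$ fraction of them positive, as a silent block. The same proof would then give NP-hardness at every constant positive fraction below $\alpha$.

With distinct rows, each negative row must help to hide many positive rows. Identify binary rows with subsets of $[v]$. A set of size $2a$ contains $\binom{2a}{a}\approx4^a$ sets of size $a$, and a random $S$ confuses it with each of them with probability $2^{-a}$. The construction below exploits the resulting gain of about $2^a$.

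Take integers $a\ge1$ and $v$, and reals $\tau\in(0,1/8]$, $\delta\in(0,\alpha)$ and $\theta>0$, such that
$$a\le\tau(v-a),\qquad \rho:=\theta\binom{2a}{a}\Big/\binom{v-a}{a}\le1.\tag{5}$$
A *two-layer block* has two kinds of rows, with all random choices independent.

- It contains all $A=\binom va$ sets of size $a$. These *light* rows are positive with probability $\alpha-\delta$.
- It contains each set of size $2a$ with probability $\rho$. These *heavy* rows are negative.

Since $\binom{v}{2a}\binom{2a}{a}=A\binom{v-a}{a}$, the expected number of heavy rows is $\theta A$. The same identity gives $\binom v{2a}\le A^2$, so the block can be generated in time $A^2v^{O(1)}$.

**Lemma 2.** *Let $\mu=\theta(2-8\tau)^a/(2a+1)$, and fix a light row $x$. Over the choice of the block and of a uniform $S\subseteq[v]$,*
$$\Pr[x|_S\text{ is accurate}]\le e^{-2\tau^2(v-a)}+e^{-\mu/8}+e^{-4\alpha\delta\mu}.$$

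*Proof.* Let $W=[v]\setminus(S\cup x)$. By Hoeffding's inequality, $|W|\ge(1/2-\tau)(v-a)$ except with probability $e^{-2\tau^2(v-a)}$. Fix such an $S$.

For every $a$-subset $T\subseteq W$, the set $x\cup T$ agrees with $x$ on $S$. The number of these sets that belong to the block is binomial, with mean
$$\rho\binom{|W|}{a}\ge\theta\binom{2a}{a}\Big(\frac{|W|-a}{v-a}\Big)^a\ge\frac{\theta\,4^a}{2a+1}\Big(\frac12-2\tau\Big)^a=\mu .$$
By the Chernoff bound, the cell of $x$ contains at least $\mu/2$ heavy rows, except with probability $e^{-\mu/8}$.

Suppose that it does. Let $N\ge1$ be the number of light rows in the cell, which is determined by $S$. Accuracy requires at least $\alpha N+\alpha\mu/2$ of them to be positive. By Hoeffding's inequality and $(y+z)^2\ge4yz$, this has probability at most
$$\exp\big(-2(\delta N+\alpha\mu/2)^2/N\big)\le e^{-4\alpha\delta\mu}.\qquad∎$$

We now choose the parameters for given class sizes.

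**Lemma 3.** *Fix $\beta\in(0,\alpha)$. Given $n$ and $1\le p\le\beta n$, one can construct in time polynomial in $n$ a list of blocks with $v\le n$ that, with probability $1-o(1)$,*

- *is $(2^\lambda/\lambda^3)$-silent,*
- *has at least $p$ positive rows, and*
- *has at most $(1-\Omega(1))n$ rows.*

*Proof.* By (3), $\lambda\to\infty$ uniformly in $p$, and $2^\lambda\le n\le2^{\lambda^2}$. Put $v=\lfloor2^\lambda/16\rfloor$ and $t=\lambda-\ell$, so that $p=2^{\lambda t}$.

Suppose first that $t<3$. Take $p$ blocks, each consisting of a positive zero row and the $v$ negative unit vectors. Since $p<n2^{3-\lambda}$, there are $p(v+1)\le(1/2+o(1))n$ rows. A set $S$ carries an accurate rule only if it omits fewer than $1/\alpha$ attributes, which has probability $e^{-\Omega(v)}$. This proves the lemma in this case.

Now suppose that $t\ge3$. Set
$$a=\lfloor t\rfloor-1,\qquad\tau=\frac1{8\lambda},\qquad\delta=\frac{\alpha-\beta}{3},\qquad\theta=\frac{2^\ell}{\lambda}.$$
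Then $2\le a\le\lambda-1$. For large $n$ we have $a\le\tau(v-a)$ and $\rho\le2^\lambda(2a/(v-a))^2=o(1)$, so (5) holds. Also $A\le2^{\lambda(t-1)}=p/2^\lambda$. Take $b=\lceil p/((\beta+\delta)A)\rceil$ independent two-layer blocks.

The number $bA$ of light rows satisfies
$$\frac{p}{\beta+\delta}\le bA\le\frac p{\beta+\delta}+\frac p{2^\lambda}\le\Big(\frac{\beta}{\beta+\delta}+o(1)\Big)n .$$
Each is positive with probability $\beta+2\delta$, and $p\ge2^{3\lambda}\to\infty$. Hence at least $p$ are positive with probability $1-o(1)$. The expected number of heavy rows is $\theta bA=O(n/\lambda)$, so there are $o(n)$ of them with probability $1-o(1)$.

It remains to prove silence. We have $(2-8\tau)^a\ge2^{a-1}$, $\ell+a\ge\lambda-2$ and $2a+1\le2\lambda$. Therefore $\mu\ge2^\lambda/(16\lambda^2)$, and all three terms in Lemma 2 are $\exp(-\Omega(2^\lambda/\lambda^2))$. Every accurate rule covers a light row. So the expected fraction of sets $S$ that carry an accurate rule is at most
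$$2^{\lambda^2}\exp(-\Omega(2^\lambda/\lambda^2))=o\big(2^{-2^\lambda/\lambda^3}\big).$$
Markov's inequality completes the proof. ∎

The first consequence is that many rows can be hard to identify at the same time.

**Proposition 2.** *Fix $\beta\in(0,1)$. For all large $n$ and all $1\le p\le\beta n$, there is a binary table with $n$ rows, at least $p$ of which satisfy $w(x)\le2^{-2^\lambda/\lambda^3}$.*

*Proof.* Apply Lemma 3 with $\alpha=1$, add negative one-row blocks to reach $n$ rows, and take the join. If $S$ identifies a positive row, then $S\cap[v]$ carries an accurate rule in that row's block. ∎

The second consequence is the set of lower bounds in Table 1.

**Theorem 1.** *The following hold for Problem 1 on binary tables, and also for estimating $|U_\alpha|$ within a factor of two.*

*(a) Fix $\beta\in(0,\alpha)$. Under ETH, there is a constant $C$ such that no algorithm runs in time $d^{O(1)}\exp\big(2^{\sqrt{\log n}}/\log^Cn\big)$ on tables with $p=\lfloor\beta n\rfloor$.*

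*(b) Fix $\varepsilon\in(0,1]$. The problem is NP-hard under randomized reductions on tables with $p=\lfloor n^{1-\varepsilon}\rfloor$.*

*(c) Under Gap-ETH, time $d^{O(1)}n^{C(\varepsilon)}$ on tables with $p\ge\alpha n-n^{1-\varepsilon}$ requires $C(\varepsilon)\ge2^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$.*

*Proof.* We first claim that, for large $n$ and $1\le p\le\beta n$, a gap instance with $2/(\alpha\eta)\le m\le2^\lambda/\lambda^4$ reduces in time $n^{O(1)}$ to a table with exactly $n$ rows and $p$ positives.

Take the list of Lemma 3, and relabel rows until $p-1$ positives remain. The block of Lemma 1 has at most $\kappa m=o(n)$ rows. We can therefore add negative one-row blocks so that the final join has exactly $n$ rows. Condition (4) holds with $L=2^\lambda/\lambda^3$, because $\log n\le\lambda^2$. This proves the claim.

(a) Given a formula with $s$ clauses, apply Proposition 1. Let $j\ge6$ be the least integer with $2^j/j^4\ge m$, and put $n=2^{j^2}$. Then $\lambda\ge j$ by (3), so the claim applies. Since $j=\Theta(\log s)$, the reduction time and $d$ are both $2^{O(\log^2s)}$. By the minimality of $j$,
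$$2^{\sqrt{\log n}}/\log^Cn=2^j/j^{2C}\le2m\,j^{4-2C}.$$
This is $o(s)$ if $2C>c+4$, so the supposed algorithm contradicts ETH.

(b) Here $\lambda\ge\ell\ge\varepsilon\log n$. The claim applies, with $\beta=\alpha/2$, for some $n=m^{O(1/\varepsilon)}$.

(c) Let $K=\lfloor2^{1/(10\varepsilon)}\rfloor$, which we may assume is a large constant, and let $m\to\infty$. Use a single two-layer block with
$$a=\lceil400\kappa m/K\rceil,\qquad v=Ka,\qquad\tau=1/16,\qquad\delta=\theta=2^{-a/4}.$$
These parameters satisfy (5), and $K^a\le A\le(eK)^a$. The quantity
$$\delta\mu=\frac{(3/(2\sqrt2))^a}{2a+1}$$
grows exponentially in $a$. By Lemma 2, the expected fraction of sets that carry an accurate rule is therefore at most
$$3(eK)^ae^{-(K-1)a/128}\le e^{-Ka/200}.$$
By Markov's and Hoeffding's inequalities, the following hold with probability $1-o(1)$. The block is $L$-silent for $L=Ka/200$, it has at most $a\theta A$ heavy rows, and it has at least $(\alpha-2\delta)A$ positives.

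In that event $n'+\kappa m\le2A\le K^{2a}$. Condition (4) holds, since $\kappa m\le L/2$ and $4a\log K+7\le L/2$. The join from Lemma 1 has $A\le n\le K^{2a}$ rows, and
$$\alpha n-p\le(a+2)2^{-a/4}A+\kappa m\le2^{-a/5}n\le n^{1-\varepsilon}.$$
So the supposed algorithm decides $(G,m)$ in time $m^{O(1)}n^{C(\varepsilon)+2}$, where $\log n=O(m\log K/K)$. Gap-ETH forces $C(\varepsilon)+2=\Omega(K/\log K)$. ∎

## 5 Algorithm

We now show that the lower bounds are met by rejection sampling.

> **Algorithm 1.** Sampling an accurate rule
>
> **Input:** a table $D$ and a threshold $\alpha$. **Output:** a rule in $U_\alpha$.
>
> 1. Draw $x\in D$ and $S\subseteq[d]$ uniformly and independently, and put $r=x|_S$.
> 2. If $r$ is accurate, return it with probability $1/|D(r)|$.
> 3. If nothing was returned, go to step 1.

Step 1 proposes a rule $r$ with probability $|D(r)|/(n2^d)$. Each round therefore returns each accurate rule with probability $1/(n2^d)$, and the output is exactly uniform. A round costs $O(nd)$, so the expected running time is
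$$O\big(n^2d\cdot2^d/|U_\alpha|\big).\tag{6}$$
The number of rounds is geometric with mean $n2^d/|U_\alpha|$. Averaging it over $O(\xi^{-2})$ runs estimates $|U_\alpha|$ within a factor $1\pm\xi$, with probability at least $0.9$.

It remains to bound $|U_\alpha|$ from below. Our tool is a random rule set with no overlap, which is used only in the analysis. It has many rules on average, yet no single rule is likely to appear in it.

**Lemma 4.** *Let $X\subseteq\Sigma^d$ consist of $p\ge1$ distinct strings, and let $k\ge1$ be real. There is a random rule set $\mathcal P$ with the following properties.*

*(i) No string of $\Sigma^d$ satisfies two rules of $\mathcal P$. Every rule of $\mathcal P$ covers a string of $X$, and every string of $X$ is covered.*

*(ii) $\mathbb E|\mathcal P|\ge p^{1-1/k}$.*

*(iii) Every rule belongs to $\mathcal P$ with probability at most $2^{-d}p^{2^k}$.*

*Proof.* We process the attributes in order. A *state* $(r,j)$ consists of a position $j$ and a rule $r$ on attributes smaller than $j$ that covers some string of $X$. Its *size* $M$ is the number of distinct suffixes $(x_j,\dots,x_d)$ among the strings of $X$ covered by $r$.

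We start with the empty rule at $j=1$, a state of size $p$. At $j=d+1$ the size is 1, and we put $r$ in $\mathcal P$. For $j\le d$, let $M_\sigma$ count the suffixes that begin with the symbol $\sigma$. There are two moves.

- A *split* creates the state $(r\wedge[x_j=\sigma],\,j+1)$ for every $\sigma$ with $M_\sigma>0$. This state has size $M_\sigma$.
- A *skip* creates the single state $(r,j+1)$. Its size lies between $\max_\sigma M_\sigma$ and $M$.

If $\max_\sigma M_\sigma<(1-2^{-k})M$, we split and call the move *forced*. Otherwise a fresh fair coin chooses between the two moves.

Property (i) holds because any two output rules conflict at the split where their paths separate, and neither move loses a string of $X$.

For (ii), put $\gamma=1-1/k$. We show by backward induction on $j$ that a state of size $M$ produces at least $M^\gamma$ rules in expectation. This is clear for $j=d+1$. For a forced move it follows from $\sum_{\sigma:M_\sigma>0}M_\sigma^\gamma\ge M^\gamma$.

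For an unforced move, write $\max_\sigma M_\sigma=(1-u)M$ with $u\le2^{-k}$. If $u=0$, both moves give one state of size $M$. If $u>0$, a skip produces at least $((1-u)M)^\gamma$ rules in expectation, and a split at least $((1-u)M)^\gamma+(uM)^\gamma$. The average is
$$M^\gamma\Big((1-u)^\gamma+\tfrac12u^\gamma\Big)\ge M^\gamma\Big(1-u+\tfrac12u\cdot u^{-1/k}\Big)\ge M^\gamma,$$
because $u^{-1/k}\ge2$.

For (iii), note that a rule which can be output determines the sequence of states leading to it. If $F$ of its $d$ moves are forced, it is output with probability $2^{-(d-F)}$. Sizes never increase along this sequence, and each forced move multiplies the size by less than $1-2^{-k}$. Hence $1\le p(1-2^{-k})^F$. This gives $F\le2^k\ln p$, and so $2^F\le p^{2^k}$. ∎

This yields the combinatorial theorem announced in the abstract.

**Theorem 2.** *Let $D$ be a table with $n$ rows, let $X$ be any set of $p\ge1$ of its rows, and let $\lambda=\lambda(n,p)$. Then some $x\in X$ satisfies*
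$$w(x)\ge\tfrac12\,n^{-3\cdot2^\lambda}.$$

*Proof.* Apply Lemma 4 with $k=\lambda$. By (2), $\mathbb E|\mathcal P|\ge p^{1-1/\lambda}=n/2^\lambda$. Call a rule *small* if it covers at most $2^{\lambda+1}$ rows of $D$. The rules of $\mathcal P$ have disjoint covers, so at most $n/2^{\lambda+1}$ of them are not small. The expected number of small rules in $\mathcal P$ is therefore at least $n/2^{\lambda+1}$.

By (iii), at least $(n/2^{\lambda+1})\,2^dp^{-2^\lambda}$ small rules cover a row of $X$. Some $x\in X$ is covered by at least a $1/p$ fraction of them. Since $p\le n$ and $2^\lambda\le n$, the rule $x|_S$ is small for at least
$$\tfrac12\,2^d\,n^{-2^\lambda-1}\tag{7}$$
sets $S$.

For every row $y\ne x$, fix an attribute $j(y)$ on which $y$ differs from $x$. Given one of the sets $S$ counted in (7), add to it $j(y)$ for every other row $y$ in the cell of $x$. The resulting set identifies $x$.

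At most $2^{\lambda+1}-1$ attributes were added, all from a fixed set of at most $n-1$ attributes. Each resulting set thus arises from at most $n^{2^{\lambda+1}-1}$ sets $S$. Dividing (7) by this number proves the theorem. ∎

Equivalently, fewer than $p$ rows of any table have $\log(1/w(x))>3\cdot2^\lambda\log n+1$. By Proposition 2, some table has $p$ rows with $\log(1/w(x))\ge2^\lambda/\lambda^3$. Since $\log n\le\lambda^2$, the two bounds differ by a factor $O(\lambda^5)$. Taking $p=\lceil n/100\rceil$ gives the statement in the abstract.

**Theorem 3.** *Algorithm 1 outputs an exactly uniform element of $U_\alpha$. Its expected running time is*

*(a) $O\big(d\,n^{3\cdot2^\lambda+2}\big)$ on every table, which is $d\cdot\exp\big(O(2^{\sqrt{\log n}}\log n)\big)$ when $p=\Omega(n)$;*

*(b) $O\big(d\,n^{4^{1/\varepsilon}+3}\big)$ when $p\ge\alpha n-n^{1-\varepsilon}$, for fixed $\varepsilon\in(0,1]$.*

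*Proof.* For (a), apply Theorem 2 to the set of positive rows, and use (1), (3) and (6).

For (b), apply Lemma 4 to all $n$ rows with $k=2/\varepsilon$. Let $Q$ be the denominator of $\alpha$. Define the *deficit* of a rule $r$ as $\alpha|D(r)|$ minus the number of positives it covers. The covers in $\mathcal P$ partition $D$, so their deficits sum to $\alpha n-p\le n^{1-\varepsilon}$.

A rule of $\mathcal P$ that is not accurate has deficit at least $1/Q$. If $\mathcal P$ contains no accurate rule, it follows that $|\mathcal P|\le Qn^{1-\varepsilon}$. Since $|\mathcal P|\le n$ always,
$$n^{1-\varepsilon/2}\le\mathbb E|\mathcal P|\le Qn^{1-\varepsilon}+n\Pr[\mathcal P\cap U_\alpha\ne\emptyset].$$
For large $n$, the last probability is therefore at least $1/(2n)$. By (iii) it is at most $|U_\alpha|\,2^{-d}n^{4^{1/\varepsilon}}$. Substituting the resulting bound on $|U_\alpha|$ in (6) finishes the proof. ∎

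Theorems 1 and 3 establish Table 1. They also show that polynomial class imbalance is necessary for NP-hardness. If $n/p=n^{o(1)}$, then $\lambda=o(\log n)$ by (3), and the running time is $d\cdot\exp(n^{o(1)})$. NP-hardness on such tables would contradict the assumption $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{n^\epsilon})$ used in [19].

**Rules with no overlap.** The analysis also applies inside the greedy construction of a diverse rule set. Suppose that $p<n$ and that the rules chosen so far leave $p'\ge1$ positive rows uncovered. We want an accurate rule that overlaps none of them, drawn in proportion to the quality $q(r)$ of [19]. This quality is the square root of the number of covered positives times the KL divergence of the cover's class distribution from that of $D$. It is zero unless the positives are over-represented in the cover.

In step 2, reject rules that overlap a chosen rule, and multiply the acceptance probability by $q(r)/(\sqrt n\log n)\le1$. Every rule that identifies an uncovered positive row remains eligible, and its quality is $\log(n/p)\ge1/n$. Applying Theorem 2 to the uncovered positives bounds the expected time by $d\,n^{O(2^{\lambda(n,p')})}$.

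## 6 Conclusion

We determined how hard it is to sample accurate rules from a table with distinct rows. When the positive fraction is a constant below the required accuracy, the complexity under ETH is $\exp\big(2^{(1+o(1))\sqrt{\log n}}\big)$, and rejection sampling attains it. The same quantity measures how well $n$ distinct strings can hide one another from a random set of coordinates.

Our bounds are asymptotic worst-case statements, and we make no empirical claims. As in the problem posed in [19], we impose no minimum support, and the rules exhibited by Theorem 2 cover a single row. Two questions remain: the exact power of $\log n$ in the extremal bound, and the precise complexity when the positive fraction approaches $\alpha$ more slowly than every inverse power of $n$.

## References

[1] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38(2), 2008.

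[2] M. Boley, C. Lucchese, D. Paurat, and T. Gärtner. Direct local pattern sampling by efficient two-step random procedures. *KDD*, 2011.

[3] M. Boley and H. Grosskreutz. A randomized approach for approximating the number of frequent sets. *ICDM*, 2008.

[4] S. Chaudhuri, V. Ganti, and R. Kaushik. A primitive operator for similarity joins in data cleaning. *ICDE*, 2006.

[5] G. Cohen, H. Randriam, and G. Zémor. Witness sets. arXiv:0902.0583, 2009.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54(3), 2007.

[7] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[8] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. *ITCS*, 2012.

[9] V. Dzyuba, M. van Leeuwen, and L. De Raedt. Flexible constrained sampling with guarantees for pattern mining. *Data Min. Knowl. Discov.* 31, 2017.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.

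[11] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.* 43, 1986.

[12] R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10(3), 1989.

[13] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory Ser. A* 73, 1996.

[14] W. Luo. Frameworks for solving Turing kernel lower bound problem and finding natural candidate problems in NP-intermediate. arXiv:1609.05472, 2016.

[15] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[16] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3), 1991.

[17] C. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.* 53(2), 1996.

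[18] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

[19] G. Zhang and A. Gionis. Diverse rule sets. *KDD*, 2020. arXiv:2006.09890.
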